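# ON THE LIMITS OF OPTIMAL ROUTE CHOICE STRATEGIES IN TRANSIT NETWORKS WITH IRREGULAR HEADWAYS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an optimal acyclic strategy can be approximated in Spiess's transit model with independent renewal headways. Fix any class of headway laws and any bound $d\ge2$ on the number of links leaving a node, and take the combined waiting times and link probabilities as given. Unless P = NP, the best ratio attainable in polynomial time equals the worst gap of Spiess's general linear program, and a label setting algorithm attains it.

For the class of all laws with coefficient of variation at most $c$, this ratio is exactly $1+c^2$. For each single law with increasing mean residual life and coefficient of variation $c$, it is exactly $(1+c^2)/2$. In the latter case Spiess's own algorithm, with adjusted frequencies, attains the ratio without any degree bound.

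Finally, we consider any fixed law that satisfies a moment inequality, such as a gamma law with $c>1$. Using known bounds for stable set polytopes, we show that exact linear formulations need exponential size in the worst case, already for a single stop.

## 1. Introduction

This paper asks how much of the theory of optimal strategies survives when vehicles do not arrive as Poisson processes. Spiess [16] models the transit traveler as selecting a set of attractive links at each node, in such a way that no cycle is formed. For arbitrary headway distributions he gives a linear program, P2, with a variable for every possible attractive set. For exponential headways he obtains a program of linear size, P6, and an exact algorithm with running time $O(m\log m)$ on $m$ links (see also Spiess and Florian [17]).

The choice of lines at one stop goes back to Chriqui and Robillard [4], and the formulation by acyclic hyperpaths is due to Nguyen and Pallottino [13]. Non-exponential headways have been treated by Marguier and Ceder [12], Gentile et al. [8] and Li et al. [10], with attractive sets found by enumeration or by greedy rules. Gallo et al. [7] and Vladimirsky [18] give conditions under which labeling methods are exact, for hyperpaths and for stochastic shortest paths respectively. We know of no earlier tight approximation bound for the transit model when such conditions fail, and of no lower bound on the size of its linear formulations.

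We supply both. With each class $\mathcal H$ of headway laws and each degree bound $d\geq 2$ we associate a number $\rho(\mathcal H,d)$, defined on a single stop. Given the coefficients of P2, an acyclic strategy within the factor $\rho$ can be found in nearly linear time for fixed $d$. Achieving any smaller constant factor is NP-hard. In particular, for every $c>0$ there is a two-point headway law with coefficient of variation $c$ for which no polynomial approximation scheme exists, unless P = NP.

Section 2 shows the source of the difficulty on a small example, and Section 3 defines the model and the number $\rho$. Sections 4 and 5 contain the algorithm and the matching lower bound. In Section 6 we evaluate $\rho$ and analyze Spiess's algorithm. Section 7 treats the size of linear formulations, and Section 8 states what remains open.

## 2. Cycles in Transit Route Choice

Consider two stops X and Y, each with its own bus line that reaches the destination in 10 minutes. A bus headway is exponential with mean 5 with probability 0.9, and exponential with mean 45 otherwise. The waiting time is then an equal mixture of these two exponential laws. A shuttle runs each way between X and Y. It takes one minute and has exponential headways with mean 5.

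| Attractive set | Mean wait | Prob. of bus | Prob. of shuttle |
|---|---|---|---|
| bus | 25 | 1 | 0 |
| shuttle | 5 | 0 | 1 |
| both | 3.5 | 0.3 | 0.7 |

*Table 1. The choices at either stop.*

Waiting for the bus gives a trip of 35 minutes. Accepting both lines at X and only the bus at Y gives $3.5+0.3\cdot10+0.7\cdot36=31.7$ minutes from X, and no acyclic strategy does better. Accepting both lines at both stops gives $u=3.5+3+0.7(1+u)$, or $u=24$, which is the value of P2.

The equivalence in Proposition 1 of [16] must therefore be read with cyclic strategies admitted. For the feasible strategies defined there, P2 is only a relaxation. The distinction matters, because the value 24 credits the traveler with a fresh, independent waiting time whenever he returns to a stop that he has just left.

The shuttle is useful here only because it restarts an unlucky wait. The benefit of restarts is well known (Luby et al. [11]), and Pal et al. [14] relate it to the waiting time paradox. In a network, an acyclic strategy can exploit restarts only by finding routes that avoid each other, and this is what makes the problem hard.

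## 3. The Model

Let $G=(I,L)$ be a network with origin $o$ and a destination $r$ that is reachable from every node. Parallel links are allowed. We write $L_i^+$ for the set of links leaving $i$ and $j(l)$ for the head of link $l$.

Link $l$ has a travel time $t_l\ge0$ and a random headway $H_l>0$ with mean $1/f_l$ and finite coefficient of variation $c_l$. Walk links are treated as links of very high frequency. Waiting times are independent, with density and survival function

$$g_l(x)=f_l\operatorname{Prob}[H_l>x],\qquad S_l(x)=\int_x^\infty g_l .$$

Integrals without limits are over $[0,\infty)$. With $S_A=\prod_{l\in A}S_l$, the combined waiting time and the link probabilities of a non-empty set $A$ are

$$W(A)=\int S_A,\qquad P_l(A)=\int g_l\,S_{A-l}\quad(l\in A). \tag{1}$$

These numbers are positive, and $W(\{l\})=(1+c_l^2)/(2f_l)$.

A *law* is the distribution of a positive random variable with mean 1 and finite variance. The law of link $l$ is that of $f_lH_l$. For fixed laws the numbers (1) are continuous in the frequencies, by dominated convergence and the absence of ties. For a non-empty class $\mathcal H$ of laws and $d\ge2$, an *$(\mathcal H,d)$-network* has all its laws in $\mathcal H$ and at most $d$ links leaving each node.

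A *strategy* selects a non-empty set $A_i\subseteq L_i^+$ at each node $i\ne r$. It is *proper* if $r$ can be reached from every node by selected links. It is *feasible* if the selected links form no cycle. Feasible strategies are proper. Put

$$T(A,y)=W(A)+\sum_{l\in A}P_l(A)\,(t_l+y_{j(l)}).$$

The expected travel times of a proper strategy are determined by $u_r=0$ and $u_i=T(A_i,u)$. Let OPT be the least value of $u_o$ over feasible strategies. Let LP be the value of P2 for one trip from $o$. By the dual program P3 of [16],

$$\mathrm{LP}=\max\{y_o:\ y_r=0,\ \ y_i\le T(A,y)\text{ for all } i\neq r,\ \emptyset\ne A\subseteq L_i^+\}. \tag{2}$$

We use the following standard comparison.

**Proposition 1:** Take a proper strategy and a vector $y$ with $y_r=0$. If $y_i\le T(A_i,y)$ at all nodes $i\neq r$ that the strategy can reach from $o$, then $y_o\le u_o$. The same holds with both inequalities reversed. In particular, $\mathrm{LP}\le u_o$ for every proper strategy, and $\mathrm{LP}\le\mathrm{OPT}$.

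**Proof:** Iterating the inequality $k$ times compares $y_o$ with the expected cost of the first $k$ steps plus the expected value of $y$ after them. The trip ends at $r$ with probability one, so the second term tends to zero. □

We now define $\rho$. A *test stop* is a set $J$ of at most $d$ links, with laws in $\mathcal H$, arbitrary frequencies, and *gains* $\delta_l\ge0$ that are not all zero. Let $J^+$ be the set of links with positive gain, and let $J^0=J-J^+$. The *speed* of a non-empty set $A\subseteq J$ is

$$\sigma(A)=\frac{\sum_{l\in A}P_l(A)\,\delta_l}{W(A)} .$$

Taking the supremum over all test stops, we set

$$\sigma^+=\max_{\emptyset\ne B\subseteq J^+}\sigma(B),\qquad \rho(\mathcal H,d)=\sup\frac{\sigma(J)}{\sigma^+}. \tag{3}$$

Thus $\rho$ is the largest acceleration that can be obtained by also accepting links that gain nothing. A stop with one link shows that $\rho\ge1$.

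## 4. The Algorithm

The algorithm is of the usual label setting type, except that a label is raised when necessary to keep the labels in non-decreasing order. Its input includes the coefficients (1).

1. (Initialization) Set $R:=\{r\}$, $y_r:=0$ and $\lambda:=0$.
2. (Selection) If $R=I$, stop. Otherwise consider all pairs $(i,A)$ with $i\notin R$, $\emptyset\ne A\subseteq L_i^+$ and all heads of $A$ in $R$. Choose one that minimizes $T(A,y)$.
3. (Update) Set $\lambda:=\max\{\lambda,T(A,y)\}$, $y_i:=\lambda$, $A_i:=A$ and $R:=R\cup\{i\}$. Return to step 2.

Each pair is evaluated once, when its last head enters $R$, and is then kept in a heap. This takes $O(2^d|I|(d+\log|I|))$ arithmetic operations.

**Proposition 2:** Suppose that $\rho=\rho(\mathcal H,d)$ is finite. On every $(\mathcal H,d)$-network the algorithm finds a feasible strategy with $u_o\le\rho\cdot\mathrm{LP}\le\rho\cdot\mathrm{OPT}$.

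**Proof:** A pair is always available in step 2, because every node can reach $r$. Selected links lead to nodes labeled earlier, so the strategy is feasible. Since $y_i\ge T(A_i,y)$, Proposition 1 gives $u_o\le y_o$. It remains to show that $y/\rho$ is feasible in (2).

Fix $i\ne r$ and put $\delta_l=(y_i-t_l-y_{j(l)})^+$ for $l\in L_i^+$. Let $B$ be a non-empty set of these links, all with $\delta_l>0$. We claim that $T(B,y)\ge y_i$.

The heads of $B$ have labels below $y_i$, so $y_i>0$. Consider the first iteration that assigns a label of at least $y_i$. At its start we have $\lambda<y_i$ and $i\notin R$. All heads of $B$ are already in $R$, because labels are assigned in non-decreasing order. So $(i,B)$ is available in step 2. If $T(B,y)<y_i$, the label assigned in this iteration would be below $y_i$, a contradiction.

The claim says that $\sigma(B)\le1$ for every such $B$. Now take any non-empty $A\subseteq L_i^+$. Applying (3) with $J=A$ gives

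$$\sum_{l\in A}P_l(A)\,\delta_l\le\rho\,W(A),$$

and this also holds if all gains in $A$ vanish. Hence

$$y_i\le\rho\,W(A)+\sum_{l\in A}P_l(A)(t_l+y_{j(l)})\le\rho\,T(A,y/\rho),$$

where the last step uses $\rho\ge1$ and $t_l\ge0$. □

Exact coefficients are not essential. Suppose they are known within a factor $1+\eta$, with the probabilities summing to one. The ratios in (3) then change by a factor of at most $(1+\eta)^4$, and the cost of any feasible strategy by at most $(1+\eta)^{|I|}$. The same proof gives $u_o\le\rho(1+\eta)^{2|I|+4}\,\mathrm{OPT}$.

## 5. The Lower Bound

We use the theorem of Fortune, Hopcroft and Wyllie [6]. Given a digraph $D$ with distinct vertices $s_1,z_1,s_2,z_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $z_1$ and from $s_2$ to $z_2$. Björklund et al. [1] connect many copies of such an instance to show that longest paths are hard to approximate, and we borrow that idea.

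**Proposition 3:** Let $1\le\alpha<\rho(\mathcal H,d)$.

(a) Some $(\mathcal H,d)$-network has $\mathrm{OPT}>\alpha\cdot\mathrm{LP}$.

(b) It is NP-hard to find a feasible strategy with $u_o\le\alpha\cdot\mathrm{OPT}$ in $(\mathcal H,d)$-networks. This holds with at most $d$ fixed laws, and with frequencies and travel times that are ratios of polynomially bounded positive integers.

**Proof:** Choose a test stop with $\sigma(J)>\alpha\sigma^+$. By continuity and scaling we may take its frequencies rational and its gains integer. The set $J^0$ is non-empty, since otherwise $\sigma(J)\le\sigma^+$. Put

$$\Delta=\max_l\delta_l,\qquad p=\sum_{l\in J^0}P_l(J)<1 .$$

Fix $\eta>0$ and an integer $N$ such that

$$\alpha\,(1+\eta)\,\frac{N+\Delta}{\sigma(J)}<\frac{N}{\sigma^+}. \tag{4}$$

*Layered networks.* Both parts use networks made of identical levels $x=1,\dots,N$. Level $x$ has an entry node $e_x$. We put $e_x=r$ for $x\le0$ and $o=e_N$.

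Each node of a level is either a *stop* or an *auxiliary node*. The links leaving a stop are copies of the links of $J$, or of $J^+$ only. A copy of $l\in J^+$ leads from level $x$ to $e_{x-\delta_l}$. All other links stay in their level. Links leaving auxiliary nodes have frequency $M$ and the law of one fixed link of $J$. Every link has travel time $1/M$. The integer $M$ is chosen below.

We make two observations.

(i) *If a feasible strategy selects no copy of a link of $J^0$ at any node that it reaches from $o$, then $u_o\ge N/\sigma^+$.*

To see this, put $y_i=x/\sigma^+$ on level $x$. At a stop with selected set $B\subseteq J^+$, the expected decrease of $y$ is at most $\sum_{l\in B}P_l(B)\delta_l/\sigma^+\le W(B)$. At an auxiliary node, $y$ does not change. So Proposition 1 applies.

(ii) *Let a proper strategy act identically in all levels. Let $\tau$ be the expected time from $e_x$ to the first node outside level $x$, and let $\gamma$ be the expected gain of the link by which the level is left. If $\tau/\gamma\le(1+\eta)/\sigma(J)$, then $\alpha u_o<N/\sigma^+$.*

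Indeed, $u_{e_x}\le(x+\Delta)\tau/\gamma$ for all $x>-\Delta$. This is clear for $x\le0$. For $x\geq1$ it follows by induction from $u_{e_x}=\tau+E[u_{e_{x-\delta}}]$, where $\delta$ is the random gain. Now take $x=N$ and use (4).

*Part (a).* Let each level consist of the stop $e_x$, carrying all links of $J$, and one auxiliary node. The links of $J^0$ lead to the auxiliary node, whose only link returns to $e_x$. No feasible strategy selects a link of $J^0$, so $\mathrm{OPT}\ge N/\sigma^+$ by (i).

The strategy that selects all links is proper, with

$$\gamma=\frac{\sigma(J)W(J)}{1-p},\qquad \tau=\frac{W(J)}{1-p}+O(1/M).$$

For large $M$, observation (ii) and Proposition 1 give $\alpha\cdot\mathrm{LP}<N/\sigma^+$.

*Part (b): construction.* Take an instance $D$ of the disjoint paths problem. Delete the arcs entering $s_1,s_2$ and the arcs leaving $z_1,z_2$. We may assume that $s_1$ still reaches $z_1$ and that $s_2$ still reaches $z_2$, for otherwise the answer is negative. Delete the vertices that reach neither $z_1$ nor $z_2$. Replace the outgoing arcs of each vertex by a binary out-tree, so that all out-degrees are at most 2. These changes preserve the answer. Let $\nu$ be the resulting number of vertices.

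A level consists of copies $D^1,\dots,D^K$ of $D$, connected as follows.

- The entry node is $s_1^1$.
- For $k<K$, the vertex $z_2^k$ is identified with $s_1^{k+1}$.
- Each $z_1^k$ is a stop carrying all links of $J$. Its links of $J^0$ lead to $s_2^k$.
- The vertex $z_2^K$ is a stop carrying only the links of $J^+$.

All other vertices are auxiliary. Every node can reach $r$, and the result is an $(\mathcal H,d)$-network.

*Suppose that disjoint paths $Q_1,Q_2$ exist.* In every copy, select the arcs of these paths. At each vertex outside them, select the first arc of a shortest path to $Q_1\cup Q_2$. At the stops, select all links.

This strategy is feasible. Within a level it follows $Q_1^1,Q_2^1,Q_1^2,Q_2^2,\dots$ until a link of $J^+$ is taken, and such a link leads to a lower level. The traveler reaches the stop $z_1^k$ with probability $p^{k-1}$ and the last stop with probability $p^K$. Therefore

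$$\gamma\ge\frac{1-p^K}{1-p}\,\sigma(J)W(J),\qquad
\tau\le\frac{1-p^K}{1-p}\,W(J)+p^K\,W(J^+)+\frac{K\nu(w_0+1)}{M},$$

where $w_0/M$ is the mean wait for an auxiliary link. A sufficiently large constant $K$, and a sufficiently large constant multiple $M$ of $\nu$, give $\tau/\gamma\le(1+\eta)/\sigma(J)$. By (ii),

$$\alpha\cdot\mathrm{OPT}<N/\sigma^+ . \tag{5}$$

*Suppose that disjoint paths do not exist.* Assume that a feasible strategy reaches a stop $z_1^k$ from $o$ and selects a link of $J^0$ there.

The copy $D^k$ can be entered only at $s_1^k$ or $s_2^k$, and $s_2^k$ can be entered only from $z_1^k$. So the strategy contains a path $Q_1$ from $s_1^k$ to $z_1^k$ inside $D^k$. The strategy also leads from $s_2^k$ to $r$, so it contains a path $Q_2$ inside $D^k$ from $s_2^k$ to $z_1^k$ or to $z_2^k$.

The two paths have a common vertex $v$. In the first case we take $v=z_1^k$, and in the second we use the supposition. Follow $Q_1$ from $v$ to $z_1^k$, then the link to $s_2^k$, then $Q_2$ to $v$. This closed walk contradicts feasibility. Hence no feasible strategy selects a link of $J^0$ at a node reachable from $o$.

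*Conclusion.* If the paths exist, then by (5) and (i) every $\alpha$-approximate strategy selects a link of $J^0$ at a node reachable from $o$. If they do not exist, no feasible strategy does. Inspecting an $\alpha$-approximate strategy therefore decides the instance. Since $J$, $N$ and $K$ do not depend on $D$, the network has $O(\nu)$ links. □

Propositions 2 and 3 show that $\rho(\mathcal H,d)$ is the supremum of OPT/LP. Unless P = NP, it is also the threshold of approximability in polynomial time.

## 6. Special Cases of Headway Laws

Call $\varphi_l(A)=P_l(A)/W(A)$ the *boarding rate* of $l$ in $A$, so that $\sigma(A)=\sum_{l\in A}\delta_l\varphi_l(A)$. For exponential headways it always equals $f_l$.

We use Chebyshev's association inequality in the following form. If a finite measure on $[0,\infty)$ is reweighted by a non-negative, non-increasing function, then the mean of any bounded non-increasing function does not decrease.

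**Proposition 4:** Let $d\ge2$.

(a) If all laws in $\mathcal H$ have coefficient of variation at most $c$, then $\rho(\mathcal H,d)\le1+c^2$.

(b) Every law $H$ with coefficient of variation $c$ has $\rho(\{H\},d)\ge(1+c^2)/2$.

(c) For every $c>0$ and $\alpha<1+c^2$, some two-point law $H$ with coefficient of variation $c$ has $\rho(\{H\},d)>\alpha$.

Consequently $\rho=1+c^2$ for the class of all laws with coefficient of variation at most $c$.

**Proof:** (a) Define

$$\psi_l(A)=f_l\,\frac{\int g_l\,S_{A-l}}{\int S_l\,g_l\,S_{A-l}} .$$

Inequality (A1) of Appendix A, with weight $S_{A-l}$, gives

$$\frac{\psi_l(A)}{1+c_l^2}\le\varphi_l(A)\le\psi_l(A). \tag{6}$$

The number $f_l/\psi_l(A)$ is the mean of $S_l$ under the measure $g_lS_{A-l}\,dx$. Adding links to $A$ reweights this measure by a non-increasing function. So $\psi_l(A)$ does not increase when $A$ grows. For $l\in J^+$ it follows that

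$$\varphi_l(J)\le\psi_l(J)\le\psi_l(J^+)\le(1+c^2)\,\varphi_l(J^+).$$

Multiplying by $\delta_l$ and summing gives $\sigma(J)\le(1+c^2)\sigma(J^+)\le(1+c^2)\sigma^+$.

(b) Take two links of law $H$, with frequencies $1$ and $F$ and gains $1$ and $0$. Let $g$ and $S$ belong to the first link. Then

$$\sigma^+=\frac{2}{1+c^2},\qquad \sigma(J)=\frac{\int g(x)S(Fx)\,dx}{\int S(x)S(Fx)\,dx}. \tag{7}$$

Substitute $x/F$ for $x$ and let $F\to\infty$. Since $g(0+)=S(0)=1$, dominated convergence gives $\sigma(J)\to1$.

(c) For $0<\theta<1$, let $H$ equal $1-\theta$ with probability $c^2/(c^2+\theta^2)$, and $1+c^2/\theta$ otherwise. Its mean is 1 and its variance is $c^2$. Use (7) with a fixed $F<1$, and let $\theta\to0$.

On $[0,1)$ we have $g(x)\to1$ and $S(x)\to1-x$. Moreover $S(1)=E(H-1)^+\le\theta$. The interval $[1,\infty)$ therefore contributes at most $\theta$ to the numerator and at most $\theta(1+c^2)/(2F)$ to the denominator. Hence

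$$\sigma(J)\to\frac{1-F/2}{1/2-F/6}.$$

For small $F$ this limit is arbitrarily close to 2, so $\sigma(J)/\sigma^+$ comes arbitrarily close to $1+c^2$. □

The laws in (c) describe a service that is regular except for rare, long interruptions.

We next consider laws with *increasing mean residual life* (IMRL), meaning that $E[H-x\mid H>x]$ is non-decreasing in $x$. These are natural models of bunched vehicles. They include mixtures of exponential laws and gamma laws with $c\ge1$.

**Proposition 5:** Consider a network of arbitrary degree with $c_l\le c$ for all links.

(a) If all laws are IMRL, Spiess's algorithm run with frequencies $f_l'=2f_l/(1+c_l^2)$ yields a feasible strategy with $u_o\le\frac{1+c^2}{2}\,\mathrm{LP}$.

(b) For arbitrary laws, the same algorithm run with $f_l'=f_l/(1+c_l^2)$ yields a feasible strategy with $u_o\le2(1+c^2)\,\mathrm{LP}$.

Furthermore, every IMRL law $H$ with coefficient of variation $c$ has $\rho(\{H\},d)=(1+c^2)/2$ for all $d\ge2$.

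**Proof:** Let $\beta$ be the factor claimed in either case. We first show that

$$f_l'\le\varphi_l(A)\le\beta f_l'\qquad\text{whenever } l\in A. \tag{8}$$

In case (a), the function $g_l/S_l$ is the reciprocal of the mean residual life. It is therefore non-increasing, with initial value $f_l$. Its mean under the measure $S_A\,dx$ is $\varphi_l(A)$. Chebyshev's inequality gives $f_l'=\varphi_l(\{l\})\le\varphi_l(A)\le f_l\le\beta f_l'$.

In case (b), we have $f_l\le\psi_l(A)\le\psi_l(\{l\})=2f_l$, and (8) follows from (6).

By (32) and (35) of [16], Spiess's algorithm computes labels $y$ with $y_r=0$ and

$$\sum_{l\in L_i^+}f_l'\,\delta_l=1\quad(i\neq r),\qquad\text{where }\delta_l=(y_i-t_l-y_{j(l)})^+ .$$

Let $A_i$ consist of the links with $\delta_l>0$, so that ties are discarded. Labels decrease strictly along these links, and the strategy is feasible.

The left side of (8) gives $\sigma(A_i)\ge1$, that is, $y_i\ge T(A_i,y)$. Hence $u_o\le y_o$. The right side gives $\sigma(A)\le\beta$ for every non-empty $A\subseteq L_i^+$. As in Proposition 2, $y/\beta$ is then feasible in (2).

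Finally, (8) implies $\sigma(J)\le\beta\sigma(J^+)$ for every test stop. Case (a) and Proposition 4(b) now give the value of $\rho$. □

Thus, for every IMRL law with $c>1$, no polynomial algorithm has a better constant guarantee than Spiess's algorithm, unless P = NP.

If the mean residual life is non-increasing, Chebyshev's inequality gives $\varphi_l(J)\le\varphi_l(J^+)$ instead, and Proposition 3 is void. For the gamma family we therefore have $\rho=\max\{1,(1+c^2)/2\}$. Hardness begins exactly beyond the exponential law.

## 7. The Size of the Linear Program

We now ask whether P2 can be compressed in the way that P6 compresses it for exponential headways. We consider a single stop with lines $0,\dots,n$ that lead directly to $r$, so cycles play no part. The laws and frequencies are fixed. For $t\ge0$ put

$$C_t(A)=W(A)+\sum_{l\in A}t_lP_l(A),\qquad \operatorname{opt}(t)=\min_{A\ne\emptyset}C_t(A).$$

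A *linear formulation of size $R$* consists of a polyhedron $Z$, given by $R$ inequalities and any number of equations, and affine functions $w,v_0,\dots,v_n$ such that

$$\min_{z\in Z}\Big(w(z)+\sum_l t_l\,v_l(z)\Big)=\operatorname{opt}(t)\qquad\text{for all }t\ge0 .$$

The formulation may depend on the laws and frequencies in any way. P2 has size $2^{n+1}-1$, and for exponential headways P6 has size $2(n+1)$.

For a graph $\Gamma$, let $\operatorname{xc}(\Gamma)$ be the least number of inequalities in an extended formulation of its stable set polytope. The *slack matrix* has a row for each stable set $U$, a column for each facet inequality $\pi\cdot x\le\pi_0$, and entries $\pi_0-\pi(U)$. Here and below, a vector evaluated on a set denotes the sum of its entries over that set. By the theorem of Yannakakis [19], $\operatorname{xc}(\Gamma)$ is the non-negative rank of this matrix.

**Proposition 6:** Let $H$ be a law whose moments $\mu_k$ satisfy $\mu_4<\infty$ and

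$$3\mu_2\mu_4>4\mu_3^2 . \tag{9}$$

Let $\Gamma=(V,E)$ be a graph without isolated vertices, and put $n=|V|+|E|$. There is a stop with $n+1$ lines of law $H$ and rational frequencies for which every linear formulation has size at least $\operatorname{xc}(\Gamma)-n-2$.

**Proof:** *Step 1: factorization.* We show that a formulation of size $R$ gives the matrix $(C_t(A)-\operatorname{opt}(t))_{A,t}$ non-negative rank at most $R+n+2$. The argument is standard (see [3,19]).

Let $\Pi$ be the image of $Z$ under $(w,v)$, plus the non-negative orthant. Let $q_A=(W(A),P(A))$, with $P_l(A)=0$ for $l\notin A$. Suppose that $q_A\notin\Pi$. Then some non-negative linear functional is smaller at $q_A$ than its minimum over the polyhedron $\Pi$. Since $w\ge\operatorname{opt}(0)\ge0$ on $Z$, this remains true when its first coefficient is slightly increased. After scaling, the functional is $(1,t)$ with $t\ge0$, and we obtain $C_t(A)<\operatorname{opt}(t)$, which is impossible.

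So some $z_A\in Z$ satisfies $(w,v)(z_A)\le q_A$. Write

$$C_t(A)-\operatorname{opt}(t)=\big[w(z_A)+t\cdot v(z_A)-\operatorname{opt}(t)\big]+(1,t)\cdot\big[q_A-(w,v)(z_A)\big].$$

By duality, the first bracket is a combination of the $R$ slacks of $z_A$, with non-negative multipliers that depend only on $t$. The second term is a scalar product of non-negative vectors of length $n+2$. This proves the rank bound.

*Step 2: a quadratic limit.* Let $a_1,\dots,a_n$ be positive integers. Give line 0 frequency 1, and give line $l\ge1$ frequency $\varepsilon a_l$. Write $S=S_0$ and $G_l=1-S_l$. Since $S(x)=E(H-x)^+$,

$$m_k:=\int x^kS(x)\,dx=\frac{\mu_{k+2}}{(k+1)(k+2)}\qquad(k=0,1,2).$$

Condition (9) says precisely that $\kappa:=m_2-2m_1^2/m_0$ is positive.

As $\varepsilon\to0$ we have $g_l(x)/\varepsilon\to a_l$ and $G_l(x)/\varepsilon\to a_lx$, and both quotients are bounded above by their limits. For a fixed $b\in\mathbb R^n$ set

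$$t_0=0,\qquad t_l=\frac{\int SG_l+\kappa\varepsilon^2b_l}{\int Sg_l}. \tag{10}$$

Then $t_l\to m_1/m_0>0$, so $t\ge0$ for small $\varepsilon$. For $A\subseteq\{1,\dots,n\}$, substituting (10) into (1) gives the identity

$$C_t(A\cup\{0\})-m_0=\kappa\varepsilon^2b(A)+\int S\Big[\Big(S_A-1+\sum_{l\in A}G_l\Big)-\sum_{l\in A}t_l\,g_l\,(1-S_{A-l})\Big].$$

With all indices in $A$, the Bonferroni inequalities give

$$0\le S_A-1+\sum_lG_l\le\sum_{k<l}G_kG_l,\qquad 0\le1-S_{A-l}\le\sum_{k\ne l}G_k .$$

So the integrand, divided by $\varepsilon^2$, is dominated by a constant multiple of $(x+x^2)S(x)$. Its pointwise limit is $S(x)\,(x^2-2xm_1/m_0)\sum_{k<l}a_ka_l$. Therefore

$$\frac{C_t(A\cup\{0\})-m_0}{\kappa\varepsilon^2}\ \longrightarrow\ b(A)+\sum_{k<l,\ k,l\in A}a_ka_l . \tag{11}$$

A set without line 0 has $S_A(x)\ge1-\varepsilon x\sum_la_l$, so $W(A)\ge1/(2\varepsilon\sum_la_l)$. Since $C_t(\{0\})=m_0$, such a set is not optimal for small $\varepsilon$.

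*Step 3: encoding the graph.* We use the usual subset sum encoding, in the manner of Pokutta and Van Vyve [15]. Identify the lines $1,\dots,n$ with $V\cup E$. Give the $k$-th edge $e$ the number $a_e=4^k$, and each vertex $v$ the number $a_v=\sum_{e\ni v}a_e$. Put $\Theta=\sum_ea_e$.

There are no carries in base 4. Hence $a(A)=\Theta$ holds exactly when, for every edge $e=uv$, the set $A$ contains exactly one of $u,v,e$. These sets correspond one to one to the stable sets $U=A\cap V$. We denote them by $A_U$.

Scale each facet inequality so that $\sum_v|\pi_v|\le1/2$, and put $\pi_e=0$ on edges. Let $t(\pi)$ be given by (10) with

$$b_l=a_l^2/2-\Theta a_l-\pi_l .$$

The limit in (11) becomes

$$\tfrac12\,(a(A)-\Theta)^2-\pi(A)-\tfrac12\,\Theta^2 .$$

If $a(A)\ne\Theta$, this is at least $-\Theta^2/2$. Over the sets $A_U$ its minimum is $-\pi_0-\Theta^2/2$. Since $\pi_0\ge0$, the latter is the overall minimum. Consequently

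$$\frac{C_{t(\pi)}(A_U\cup\{0\})-\operatorname{opt}(t(\pi))}{\kappa\varepsilon^2}\ \longrightarrow\ \pi_0-\pi(U).$$

The finite matrix on the left thus converges to the slack matrix. Matrices of non-negative rank at most a given number form a closed set [2], because each non-negative rank one summand is bounded by the matrix itself. For a sufficiently small rational $\varepsilon$, the matrix on the left therefore has non-negative rank at least $\operatorname{xc}(\Gamma)$. Step 1 completes the proof. □

Göös, Jain and Watson [9, Theorem 1] construct an infinite family of graphs of bounded degree with $\operatorname{xc}(\Gamma)\ge2^{\Omega(|V|/\log|V|)}$. The recent preprint [5, Appendix B] obtains $2^{\Omega(|V|)}$, again with bounded degree. For such graphs $n=O(|V|)$, and deleting an isolated vertex lowers $\operatorname{xc}$ by at most 2.

For every law satisfying (9) and infinitely many $n$, Proposition 6 therefore gives stops that require size $2^{\Omega(n/\log n)}$ by [9], and size $2^{\Omega(n)}$ by [5]. The latter bound matches P2 up to the constant in the exponent. No complexity assumption is involved.

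The exponential law satisfies $3\mu_2\mu_4=4\mu_3^2$. The strict inequality (9) holds in the following cases.

- *Gamma laws with $c>1$.* Here $\mu_{k+1}/\mu_k=1+kc^2$, and (9) reads $3(1+3c^2)>4(1+2c^2)$.
- *Finite mixtures of at least two distinct exponential laws.* Here $\mu_k=k!\,E[\theta^k]$ for the random mean $\theta$, and (9) is the strict Cauchy–Schwarz inequality $E[\theta^2]E[\theta^4]>E[\theta^3]^2$.
- *Lognormal laws with $c^2>1/3$.* Here $\mu_2\mu_4/\mu_3^2=1+c^2$.

## 8. Conclusions

Spiess obtained two things from exponential headways: an exact polynomial algorithm and a small linear program. Both are lost for every gamma law with $c>1$, however close it is to the exponential law. The first is lost unless P = NP, and the second unconditionally. His algorithm nevertheless keeps the best possible constant guarantee for every IMRL law. For networks of bounded degree, formula (3) gives the exact threshold for every class of laws.

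The two lower bounds have different causes. The approximation bound rests on the requirement that strategies be acyclic, and it holds already with two links per node. The size bound does not involve cycles, but it concerns exact formulations and uses widely different frequencies, whose number of digits we have not bounded.

For arbitrary laws with coefficient of variation at most $c$ and nodes of unbounded degree, our results place the threshold between $1+c^2$ and $2(1+c^2)$. The worst gap of P2 is still exactly $1+c^2$ in that case. Whether a polynomial algorithm attains it remains open.

## Appendix A. An Inequality for Waiting Times

Let a link have headway $H$, frequency $f$, coefficient of variation $c$, waiting time density $g$ and survival function $S$. We prove that every bounded, non-negative, non-increasing weight $\omega$ satisfies

$$\int\omega\,S\,g\ \le\ f\int\omega\,S\ \le\ (1+c^2)\int\omega\,S\,g . \tag{A1}$$

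The first inequality holds because $g\le f$. For the second, put $Y(x)=\int_x^\infty S$. Then

$$g(x)=f\operatorname{Prob}[H>x],\qquad S(x)=f\,E\big[(H-x)^+\big],\qquad 2Y(x)=f\,E\big[((H-x)^+)^2\big].$$

The Cauchy–Schwarz inequality gives $S^2\le2gY$. On the interval where $S>0$, the function $Y/S^2$ is locally absolutely continuous, and almost everywhere

$$\Big(\frac{Y}{S^2}\Big)'=\frac{2gY-S^2}{S^3}\ge0 .$$

Hence $Y(x)\ge Y(0)S(x)^2$ on this interval. The same inequality holds trivially where $S(x)=0$. Since $Y(0)=(1+c^2)/(2f)$, we obtain for $0\le x\le\infty$

$$f\int_0^xS=f\,\big(Y(0)-Y(x)\big)\le\frac{1+c^2}{2}\big(1-S(x)^2\big)=(1+c^2)\int_0^xS\,g .$$

This is the second inequality of (A1) when $\omega$ is the indicator of an interval starting at 0. Every non-empty level set $\{\omega>s\}$ is such an interval, so integrating over $s>0$ proves the general case. □
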